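# The Price of Learning When to Stop and Whom to Ask: Minimax Regret of Empirical Bayes Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stream of $K$ sign tests whose normal means are drawn from an unknown, nonparametric prior. For each test a requestor chooses which workers to ask, when to stop and what to decide. The means are never revealed, so the prior must be learned from data that the requestor's own designs censor. We determine, up to logarithmic factors, the total regret against the Bayes optimal design. With a fixed sample size this regret is known to be polylogarithmic. We prove that optional stopping raises the minimax regret to $K^{1/3}$, that the choice of a follow-up worker in a two-stage design raises it to $K^{2/5}$, and that the choice of the first worker raises it to $K^{1/2}$. One optimistic dynamic programming algorithm attains all three rates. For every worker pool and truncation length, its regret exponent is strictly below $1/2$ when the first worker is fixed.

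## 1 Introduction

A requestor who has many objects to classify can use the early objects to design better tests for the later ones. Li, Chen, Chen, Liu and Ying (2017) formalized this idea for crowdsourcing. Their adaptive sequential probability ratio test (Ada-SPRT) optimizes a worker selection rule, a stopping time and a decision rule for two simple hypotheses. They show that, if the class probability is estimated consistently, plugging in the estimate makes the average loss converge to the Bayes risk. They leave composite hypotheses as an open direction.

With composite hypotheses the unknown is a whole distribution, describing how far the objects lie from the decision threshold. This creates two difficulties.

1. *The design controls what can be learned.* The value of a further response depends on features of the prior that the earlier responses barely reveal. A requestor who never buys that response may never find out that it is worth buying.
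2. *There is no feedback.* The true parameters, and hence the losses, are never observed.

We ask how much is lost by not knowing the prior, and which component of the design is responsible. For normal responses and linear loss, the answer is as follows, up to logarithmic factors.

| What the requestor chooses | Minimax total regret over $K$ objects |
|---|---|
| The decision only | polylogarithmic (classical) |
| Also when to stop (one worker, any truncation length $T\ge2$) | $K^{1/3}$ |
| Also the follow-up worker (first worker fixed, $T=2$) | $K^{2/5}$ |
| Also the first worker (any $T$) | $K^{1/2}$ |

The $K^{1/3}$ rate holds for every precision and price. The other two upper bounds hold for every pool, and the matching lower bounds hold under explicit conditions which ensure that the choice of worker matters. The prior needs no density, shape constraint or parametric form.

The exponents come from the way in which the values of two actions can touch. If they can have contact of order $r$, our algorithm has regret exponent at most $r/(2r+1)$. We show that stopping and continuing always cross transversally ($r=1$), and that two workers at the last stage have contact of order at most two ($r=2$). A tie between two first workers affects every object and plays the role of $r=\infty$.

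Section 2 discusses earlier work and Section 3 states the problem. Section 4 describes the optimal design for a known prior. Section 5 gives the algorithm and the main theorems, and Section 6 lists what remains open. Proofs are in the supplement.

## 2 Related Works

Sequential testing of the sign of a normal mean under linear loss goes back to Chernoff (1961). For a known general prior, Sobel (1953) established the existence of two stopping boundaries, and Ekström and Wang (2021) studied their shape under zero-one loss. Work on unknown priors falls into three groups.

1) *Fixed samples.* Johns and Van Ryzin (1972) and Karunamuni (1996) obtained rates for empirical Bayes tests under linear loss. For a normal mean, Liang (2000) achieved regret $O(n^{-1}\log^{3/2}n)$ from $n$ past problems, which sums to a polylogarithmic total. Pensky (2003) gave a nearly matching lower bound. Coey and Hung (2022) showed that the regret of a selection rule is quadratic in the estimation error.

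2) *Sequential components and design.* Karunamuni (1988) analyzed a particular empirical Bayes stopping rule, and Li et al. (2017) proved the consistency result described above. You (2026) bounds the regret of an experiment designed from a given collection of earlier studies. Adusumilli, Gu and Tao (2026) bound the regret of empirical Bayes estimation from adaptively collected data. In those two papers the data used to learn the prior are given. Here they are produced, at a price, by the designs being learned.

3) *Online learning.* The polynomial rates in finite partial monitoring are $K^{1/2}$, $K^{2/3}$ and $K$ (Bartók et al., 2014). A $K^{2/3}$ rate has also been found for learning testing policies from incomplete records (arXiv:2509.03707). Margin conditions (Mammen and Tsybakov, 1999) give faster rates in bandits with covariates (Goldenshluger and Zeevi, 2009). There the margin is an assumption, whereas we prove it for every prior in the class.

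To our knowledge, the rates $K^{1/3}$ and $K^{2/5}$ are new, as is a minimax analysis of nonparametric empirical Bayes with both stopping and worker selection. We borrow several tools: optimistic dynamic programming (Azar, Osband and Munos, 2017), clipped means (Catoni, 2012), the sinc kernel for normal mixtures (Kim, 2014), sign-change arguments (Karlin, 1968), and oscillating perturbations from deconvolution (Fan, 1991).

## 3 Model and Problem Setup

Let $I=\{1,\dots,M\}$ be a pool of workers. Worker $\delta$ has known precision $\tau_\delta>0$ and price $c_\delta>0$. Asked about an object with parameter $\theta$, the worker returns a fresh response $X\sim N(\theta,1/\tau_\delta)$. Between equally priced workers one would always prefer the more precise, so we take the prices to be distinct. We test

$$H_0:\theta\le0\qquad\text{against}\qquad H_1:\theta>0 .$$

A *design* $\Pi$ chooses a first worker $\delta_1$ from a given set $I_1\subseteq I$ and later workers adaptively from $I$. It stops after $N$ responses, with $1\le N\le T<\infty$, and makes a decision $D\in\{0,1\}$. Its risk under a prior $G$ is

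$$R(\Pi,G)=\mathbb E\Big[|\theta|\,\mathbf 1\{D\ne \mathbf 1\{\theta>0\}\}+\sum_{n=1}^Nc_{\delta_n}\Big],\qquad R^*(G)=\min_\Pi R(\Pi,G).$$

For a prior on $\{-1,1\}$ this is error probability plus sampling cost, as in Li et al. (2017).

Now let $\theta_1,\dots,\theta_K$ be independent draws from an unknown $G$. A *procedure* chooses the design $\Pi_k$ for object $k$ from the responses on objects $1,\dots,k-1$, possibly with randomization. Its regret is

$$\mathcal R_K(G)=\sum_{k=1}^K\mathbb E\big[R(\Pi_k,G)-R^*(G)\big].$$

We consider the classes

$$\mathcal G_b=\Big\{G:\ \int\theta^2dG\le b,\quad G([1/b,b])\ge1/b,\quad G([-b,-1/b])\ge1/b\Big\},\qquad b\ge2 .$$

Every prior with finite variance and mass on both sides of zero lies in some $\mathcal G_b$. The procedure may depend on $b$ and $K$. The letters $C$ and $\kappa$ denote positive constants that depend only on $b$, $T$ and the pool, and may change from line to line.

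### 3.1 Applications

In crowdsourced scoring, $\theta$ is the quality of an object relative to a threshold, and the workers range from cheap raters to costly experts. In mastery testing, $\theta$ is ability relative to the pass mark, and a worker is a block of items with an approximately normal score. The case $|I_1|=1$, $T=2$ is the familiar pilot study followed by an optional second study whose size is chosen from a menu.

## 4 Optimal Adaptive Sequential Design for a Known Prior

### 4.1 Dynamic Programming

The state after $n$ responses is the word $\omega=\delta_1\cdots\delta_n$ together with $S_n=\sum_{i\le n}\tau_{\delta_i}X_i$. Put $t_\omega=\sum_{i\le n}\tau_{\delta_i}$ and

$$h_t(s)=\int e^{\theta s-t\theta^2/2}\,dG(\theta),\qquad m_t=h_t'/h_t .$$

Then $h_t$ is the likelihood ratio of the data under $G$ against the law $\mathbb P_0$ corresponding to $\theta=0$, and $m_t$ is the posterior mean. We write $h_\omega,m_\omega$ when $t=t_\omega$, and $\varphi_\tau$ for the $N(0,\tau)$ density.

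The loss equals $\theta^+-\theta D+\sum_n c_{\delta_n}$, so we may maximize the expectation of $\theta D-\sum_nc_{\delta_n}$. The actions are $-$ (stop with $D=0$), $+$ (stop with $D=1$) and, if $|\omega|<T$, the workers. Their values, weighted by the likelihood ratio, are

$$Q^-_\omega=0,\qquad Q^+_\omega=h_\omega',\qquad Q_\omega^\delta(s)=-c_\delta h_\omega(s)+\int V_{\omega\delta}(y)\varphi_{\tau_\delta}(y-s)\,dy,\qquad V_\omega=\max_aQ^a_\omega .\tag{1}$$

At the empty word, $s=0$, $h=1$, and the actions are the workers in $I_1$. The posterior values are $\bar Q=Q/h$ and $\bar V=V/h$, and we call $\bar V-\bar Q^a$ the *gap* of action $a$. If a design takes action $a_n$ after $n$ responses, telescoping (1) gives

$$R(\Pi,G)-R^*(G)=\mathbb E_G\sum_{n=0}^N(\bar V_{\omega_n}-\bar Q^{a_n}_{\omega_n})(S_n)=\mathbb E_0\sum_{n=0}^N(V_{\omega_n}-Q^{a_n}_{\omega_n})(S_n).\tag{2}$$

### 4.2 Structure of the Optimal Design

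**Theorem 1.** *There are $L<\infty$ and an integer $r\ge1$, depending only on $b$, $T$ and the pool, such that the following hold for all $G\in\mathcal G_b$ and all nonempty words $\omega$. Put $\mathcal S=[-L,L]$.*

*(i) Action $+$ is optimal for $s>L$, and action $-$ is optimal for $s<-L$.*

*(ii) The functions $m_\omega$, $\bar Q^\delta_\omega$ and $m_\omega-\bar Q_\omega^\delta$ are nondecreasing on $\mathbb R$, with slope at least $\kappa$ on $\mathcal S$. Hence, if $a\neq a'$ and at least one of them is a stopping action,*
$$\mathrm{Leb}\{s\in\mathcal S:|Q^a_\omega(s)-Q_\omega^{a'}(s)|\le\varepsilon\}\le C\varepsilon\qquad(\varepsilon>0).$$

*(iii) For any two distinct actions,*
$$\mathrm{Leb}\{s\in\mathcal S:|Q^a_\omega(s)-Q_\omega^{a'}(s)|\le\varepsilon\}\le C\varepsilon^{1/r}\qquad(\varepsilon>0).$$
*One can take $r=1$ if $M=1$, and $r=2$ if $T=2$.*

The qualitative content of (i) and (ii) is the classical two-boundary structure. The regret bounds need the uniform margins.

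## 5 Multiple Hypotheses Testing and Empirical Bayes Approach

### 5.1 An Optimistic Ada-SPRT

The transition kernel in (1) does not involve $G$. By Theorem 1(i), the recursion on $\mathcal S$ needs only $h_\omega$, $h'_\omega$ and the tail term

$$J_\omega(s)=\int_L^\infty h_\omega'(y)\varphi_\tau(y-s)\,dy,$$

where $\tau$ is the precision of the last worker in $\omega$. When $|\omega|=1$, only $J_\omega(0)$ is needed. We estimate these quantities directly, without estimating $G$.

Let $q_{j,\omega}$ be the $\mathbb P_0$-probability that design $\Pi_j$ begins with the workers $\omega$. Let $p_{j,\omega}$ be the conditional $\mathbb P_0$-density of $S_{|\omega|}$ on that event. Both can be computed from $\Pi_j$. Put

$$\ell=\log K,\qquad \Lambda_{k,\omega}=1+\sum_{j\le k}q_{j,\omega},\qquad w_{k,\omega}=C_0\,\ell^2\big/\sqrt{\Lambda_{k-1,\omega}},$$

where $C_0$ is the constant in Lemma 5 below.

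For a function $f$, let $\xi_{j,\omega}(f)=(f/p_{j,\omega})(S_{|\omega|})$ if object $j$ begins with $\omega$, and let it be $0$ otherwise. Write $[x]$ for $x$ clipped to $[-1,1]$. We estimate $\int fh_\omega$ by

$$\widehat H_{k,\omega}(f)=\ell\sum_{j<k}\Big[\frac{\xi_{j,\omega}(f)}{\ell\sqrt{\Lambda_{j,\omega}}}\Big]\Big/\sum_{j<k}\frac{q_{j,\omega}}{\sqrt{\Lambda_{j,\omega}}}\tag{3}$$

if $\Lambda_{k-1,\omega}\ge2$, and by $0$ otherwise. With $B=4\sqrt{\ell/\tau}$, define

$$f_s(y)=e^{(s^2-y^2)/\tau}\,\frac{\sin B(s-y)}{\pi(s-y)},\qquad g_s(y)=\frac{y-s}{\tau}\varphi_\tau(y-s)\mathbf 1\{y>L\}-\varphi_\tau(L-s)f_L(y).$$

The estimates $\hat h_\omega(s)$, $\hat h'_\omega(s)$ and $\hat J_\omega(s)$ are (3) applied to $f_s$, $\partial_sf_s$ and $g_s$. Here $s$ is first rounded to a grid in $\mathcal S$ of mesh $1/K$ that contains $0$.

**Algorithm 1.** For $k=1,\dots,K$:

1. Form the estimates and the widths $w_\omega=w_{k,\omega}$. At the empty word, set $\hat h=1$.
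2. For $s\in\mathcal S$, solve backwards
$$\hat Q_\omega^-=0,\qquad\hat Q^+_\omega=\hat h'_\omega+w_\omega,\qquad \hat V_\omega=\max_a\hat Q^a_\omega,$$
$$\hat Q^\delta_\omega(s)=-c_\delta\hat h_\omega(s)+\hat J_{\omega\delta}(s)+(1+c_\delta)w_{\omega\delta}+\int_{\mathcal S}\hat V_{\omega\delta}(y)\varphi_{\tau_\delta}(y-s)\,dy .$$
3. Test object $k$. While $s\in\mathcal S$, take an action maximizing $\hat Q_\omega^a(s)$, with ties broken in a fixed order. If $s\notin\mathcal S$, stop and decide by the sign of $s$.

In effect, the algorithm discounts the price of responses that it has rarely bought.

### 5.2 Upper Bounds

**Theorem 2.** *For every pool, every $T$ and every $K\ge3$, Algorithm 1 satisfies*
$$\sup_{G\in\mathcal G_b}\mathcal R_K(G)\le CK^{1/2}\log^4K .$$
*If $|I_1|=1$, then with $r$ as in Theorem 1,*
$$\sup_{G\in\mathcal G_b}\mathcal R_K(G)\le CK^{r/(2r+1)}\log^4K .$$
*In particular, the exponent is $1/3$ for a single worker and $2/5$ for two-stage designs with a fixed first worker.*

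The algorithm does not need to know $r$.

### 5.3 Lower Bounds

Let $\Phi$ be the standard normal distribution function. Rescaling $\theta$ and the prices lets us take $\tau_1=1$.

**Theorem 3.** *In each case below there is $b_0$ such that, for $b\ge b_0$ and all large $K$, every procedure satisfies $\sup_{G\in\mathcal G_b}\mathcal R_K(G)\ge\kappa K^\nu$.*

*(a) $\nu=1/3$, if $M=1$ and $T\ge2$.*

*(b) $\nu=2/5$, if $I=\{1,2\}$, $I_1=\{1\}$, $T=2$, $\tau_2>3/2$ and*
$$0<c_2-c_1<\max_{\theta>0}\theta\{\Phi(\sqrt{\tau_2}\,\theta)-\Phi(\theta)\}.$$

*(c) $\nu=1/2$, if $I_1=I$ and no worker is an optimal first choice for all priors in $\bigcup_b\mathcal G_b$.*

**Remark 1.** The condition in (c) holds whenever the cheapest worker is not a most precise one and the prices are sufficiently small. Indeed, under $N(0,1)$ and zero prices, the value increases strictly with total precision. So at small prices the cheapest worker is not an optimal first choice for this prior. On the other hand, $-c_\delta\le Q^\delta_\emptyset\le-c_\delta+\mathbb E\theta^+$. So the cheapest worker is the only optimal first choice under $N(0,\sigma^2)$ for small $\sigma$.

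**Remark 2.** The following calculation explains the exponents. Suppose that an unused action is within $\Delta$ of being optimal, and that the responses already being bought cannot settle the matter. Settling it takes about $\Delta^{-2}$ trials, each costing $\Delta$. Ignoring it may cost $\Delta$ on a fraction $\Delta^{1/r}$ of all objects. The two costs $1/\Delta$ and $K\Delta^{1+1/r}$ balance at $K^{r/(2r+1)}$.

## 6 Discussions

Learning a nonparametric prior is almost free when only the decision is to be learned. It has a polynomial price once the design must be learned too, and stopping, follow-up selection and initial selection each have their own exponent.

Several questions remain. For $T\ge3$ with several workers and a fixed first worker, we show that the exponent is below $1/2$ but do not identify it. We have not optimized the logarithmic factors. Our constants depend on $T$, so untruncated designs are not covered. Finally, the margins rely on continuous responses, and we treat neither binary labels nor unknown precisions.

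## References

- Adusumilli, K., Gu, J. and Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Symp.* 1.
- Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.
- Ekström, E. and Wang, Y. (2021). Bayesian sequential composite hypothesis testing in discrete time. arXiv:2108.10866.
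- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- Goldenshluger, A. and Zeevi, A. (2009). Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.* 19.
- Johns, M. V. and Van Ryzin, J. (1972). Convergence rates for empirical Bayes two-action problems II. *Ann. Math. Statist.* 43.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Karunamuni, R. J. (1988). On empirical Bayes testing with sequential components. *Ann. Statist.* 16.
- Karunamuni, R. J. (1996). Optimal rates of convergence of empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* 24.
- Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.
- Li, X., Chen, Y., Chen, X., Liu, J. and Ying, Z. (2017). Optimal stopping and worker selection in crowdsourcing: an adaptive sequential probability ratio test framework. arXiv:1708.08374.
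- Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* 28.
- Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.
- *Online learning of optimal sequential testing policies* (2025). arXiv:2509.03707.
- Pensky, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* 111.
- Sobel, M. (1953). An essentially complete class of decision functions for certain standard sequential problems. *Ann. Math. Statist.* 24.
- You, Z. (2026). Using prior studies to design experiments: an empirical Bayes approach. arXiv:2602.20581.

---

# Supplement

## A Proofs of Technical Results

### A.1 Proof of Theorem 1

**Preliminary bounds.** Let $\min_\delta\tau_\delta\le t\le T\max_\delta\tau_\delta$, and write $\mathbb E_{t,s}$ for posterior expectation. We always have $h_t(s)\le e^{s^2/(2t)}$. For $s$ in a fixed compact set, each of the two intervals in the definition of $\mathcal G_b$ contributes at least $\kappa$ to $h_t(s)$. Hence, on that set,

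$$\kappa\le h_t\le C,\qquad m_t'=\mathrm{Var}_{t,s}(\theta)\ge\kappa.\tag{4}$$

Let $\tau=\tau_\delta$. We have $0\le V_{\omega\delta}(y)\le\int\theta^+e^{\theta y-(t_\omega+\tau)\theta^2/2}dG$ and $|\varphi_\tau(y-x-iv)|=e^{v^2/(2\tau)}\varphi_\tau(y-x)$. So, for nonempty $\omega$, the functions $h_\omega$ and $Q_\omega^a$ are entire, and they are bounded on each complex disc uniformly in $G$. The same holds for $J_{\omega\delta}$. In particular, each of their derivatives is uniformly bounded on compact sets.

**Part (i).** For $s>0$ we have $\int\theta^-e^{\theta s-t\theta^2/2}dG\le1/s$. Both $h_t(s)$ and $\int\theta^+e^{\theta s-t\theta^2/2}dG$ are at least $\kappa$, uniformly in $s>0$. Thus $\mathbb E_{t,s}\theta^-\le C/s$, and $m_t(s)>0$ for large $s$. No continuation can earn more than $\theta^+$, so

$$m_\omega-c_\delta\le\bar Q_\omega^\delta\le\mathbb E_{t_\omega,s}\theta^+-c_\delta=m_\omega+\mathbb E_{t_\omega,s}\theta^--c_\delta.\tag{5}$$

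Hence $+$ is optimal for $s>L$ if $L$ is large. The case $s<-L$ follows in the same way from $\mathbb E_{t,s}\theta^+\le C/|s|$.

**Part (ii).** From state $(\omega,s)$, worker $\delta$ leads to $Y_s=s+\tau\theta+\sqrt\tau Z$, where $\theta$ has the posterior law and $Z$ is standard normal. The posterior is stochastically increasing in $s$. So, for $s'>s$, $Y_{s'}$ stochastically dominates $Y_s+s'-s$. Also

$$\bar Q^\delta_\omega(s)=\mathbb E\bar V_{\omega\delta}(Y_s)-c_\delta,\qquad (m_\omega-\bar Q_\omega^\delta)(s)=\mathbb E(m_{\omega\delta}-\bar V_{\omega\delta})(Y_s)+c_\delta .$$

Since $\bar V=\max(0,m,\max_\delta\bar Q^\delta)$ and $m-\bar V=\min(m,0,\min_\delta(m-\bar Q^\delta))$, backward induction shows that all these functions are nondecreasing.

Let $s<s'$ lie in $\mathcal S$. By (4), the density $h_{\omega\delta}(y)\varphi_\tau(y-s)/h_\omega(s)$ of $Y_s$ is at least $\kappa$ on $[-3L-1,3L+1]$. By (i), $\bar V_{\omega\delta}=m_{\omega\delta}$ on $(L,\infty)$. Therefore

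$$\bar Q_\omega^\delta(s')-\bar Q^\delta_\omega(s)\ge\kappa\int_L^{L+1}\{m_{\omega\delta}(y+s'-s)-m_{\omega\delta}(y)\}\,dy\ge\kappa(s'-s).$$

For $m_\omega-\bar Q^\delta_\omega$, integrate instead over $[-3L-1,-3L]$ and use $m-\bar V=m$ on $(-\infty,-L)$. The measure bound follows because $h_\omega\ge\kappa$ on $\mathcal S$.

**Part (iii).** By (ii), we need only consider $F_G=Q_\omega^{\delta'}-Q_\omega^{\delta}$ for two distinct workers. This already settles the case $M=1$. We claim that, for some $r$,

$$\max_{0\le i\le r}|F_G^{(i)}(s)|\ge\kappa\qquad(s\in\mathcal S,\ G\in\mathcal G_b).\tag{6}$$

The prices are distinct, so (5) gives a fixed large $s_1$ with $|F_G(s_1)|\ge\kappa$ for all $G$. If (6) failed for every $r$, there would be $G_j$ and $s_j\in\mathcal S$ with $\max_{i\le j}|F_{G_j}^{(i)}(s_j)|\le1/j$. By Montel's theorem, a subsequence of $F_{G_j}$ would converge to an entire function with a zero of infinite order. That limit is identically zero, contradicting the bound at $s_1$.

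For $T=2$ we use the following lemma.

**Lemma 4.** *If $|\omega|=T-1\ge1$, then $F_G$ has no real zero of order three or more.*

The class $\mathcal G_b$ is weakly compact. At the last stage $V_{\omega\delta}=(h_{\omega\delta}')^+$, and $|h_t'(y)|\le C(1+|y|)e^{y^2/(2t)}$. By dominated convergence, $F_G(s)$ is weakly continuous in $G$ for each real $s$. By Vitali's theorem, its derivatives are jointly continuous in $(G,s)$. Lemma 4 and compactness now give (6) with $r=2$.

Finally, by (6) and the derivative bounds, $\mathcal S$ splits into at most $C$ intervals, on each of which some fixed derivative of order $i\le r$ has modulus at least $\kappa/2$. If $i=0$, the sublevel set in that interval is empty for small $\varepsilon$. If $i\ge1$, we use the sublevel estimate (Carbery, Christ and Wright, 1999): if $|F^{(i)}|\ge1$ on an interval, then $\{|F|\le\varepsilon\}$ has measure at most $C_i\varepsilon^{1/i}$ there. This proves (iii) for small $\varepsilon$. For other $\varepsilon$ the bound is trivial. ∎

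### A.2 Proof of Theorem 2

The algorithm continues only from $\mathcal S$. Hence $p_{k,\omega}$ is a mixture of the densities $\varphi_\tau(\cdot-s)$ with $s\in\mathcal S$, and

$$\kappa\le p_{k,\omega}\le C\ \text{ on }\mathcal S,\qquad p_{k,\omega}(y)\ge\kappa e^{-(|y|+L)^2/(2\tau)}\ \text{ on }\mathbb R.\tag{7}$$

Since $q_{k,\omega}\le1$ and $\Lambda_{k,\omega}\le2\Lambda_{k-1,\omega}$, the quantities $Z_k=\sum_{\omega\neq\emptyset} q_{k,\omega}w_{k,\omega}^2$ satisfy

$$\sum_{k\le K}Z_k\le C\ell^4\sum_\omega\sum_{k\le K}\frac{q_{k,\omega}}{\Lambda_{k,\omega}}\le C\ell^5.\tag{8}$$

**Lemma 5.** *There is $C_0$ such that, for every $G\in\mathcal G_b$, with probability at least $1-C/K^2$ the errors of $\hat h_\omega$, $\hat h'_\omega$ and $\hat J_\omega$ are at most $w_{k,\omega}$, for all $k$, all $\omega$ and all required $s$.*

The excess risk of any design is at most $C$. So the objects whose estimates violate these bounds contribute at most $C$ to the regret. Fix $k$, assume that its estimates satisfy the bounds, and drop the index $k$.

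**Step 1: optimism.** Since $q_{j,\omega\delta}\le q_{j,\omega}$ for all $j$, we have $w_{\omega\delta}\ge w_\omega$. By Theorem 1(i), the integral in (1) equals $J_{\omega\delta}(s)+\int_{\mathcal S}V_{\omega\delta}(y)\varphi_{\tau_\delta}(y-s)dy$. Backward induction then gives $\hat Q\ge Q$.

Let $\hat a=\hat a(\omega,s)$ be the chosen action, and put $e_\omega=\hat Q_\omega^{\hat a}-Q_\omega^{\hat a}$. Then

$$0\le V_\omega-Q_\omega^{\hat a}\le e_\omega,\qquad0\le\hat V_\omega-V_\omega\le e_\omega .$$

If $\hat a$ is a stopping action, then $e_\omega\le2w_\omega$. If $\hat a=\delta$ and $q_{\omega\delta}>0$, then by (7),

$$e_\omega(s)\le Cw_{\omega\delta}+\int_{\mathcal S}e_{\omega\delta}(y)\varphi_{\tau_\delta}(y-s)\,dy\le Cw_{\omega\delta}+C\int_{\mathcal S}e_{\omega\delta}\,p_{\omega\delta}.\tag{9}$$

**Step 2: errors at later stages.** Put $E_\omega=q_\omega\int_{\mathcal S}e_\omega p_\omega$. Since $q_{\omega\delta}=q_\omega\int_{\{\hat a=\delta\}}p_\omega$, (9) gives

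$$E_\omega\le2q_\omega w_\omega+C\sum_\delta(q_{\omega\delta}w_{\omega\delta}+E_{\omega\delta}).$$

Write $\omega'\succeq\omega$ if $\omega'$ equals or extends $\omega$. Backward induction gives $E_\omega\le C\sum_{\omega'\succeq\omega}q_{\omega'}w_{\omega'}$. Substituting in (9), whenever $\hat a=\delta$ we have

$$e_\omega(s)\le\varepsilon_{\omega\delta}:=\frac C{q_{\omega\delta}}\sum_{\omega'\succeq\omega\delta}q_{\omega'}w_{\omega'} .$$

This also holds at the empty word. The sum has boundedly many terms, and each has $q_{\omega'}\le q_{\omega\delta}$. Therefore

$$q_{\omega\delta}\,\varepsilon_{\omega\delta}^2\le CZ_k.\tag{10}$$

**Step 3: the excess risk of one design.** We use the second form of (2). States outside $\mathcal S$ contribute nothing.

A suboptimal stopping action at $\omega$ loses at most $2w_\omega$. By Theorem 1(ii), it is taken on a set of measure at most $Cw_\omega$. By (7), its contribution is at most $Cq_\omega w_\omega^2\le CZ_k$.

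Choosing worker $\delta$ at $\omega$ contributes at most $q_{\omega\delta}\varepsilon_{\omega\delta}$, which is at most $CZ_k^{1/2}$ by (10). Summing over $k$, and using (8) and the Cauchy–Schwarz inequality, proves the first bound.

If $|I_1|=1$, the empty word contributes nothing. At a nonempty word, Theorem 1(iii) shows that $\delta$ is chosen suboptimally on a set of measure at most $C\varepsilon_{\omega\delta}^{1/r}$. Put $\lambda=(r+1)/(2r+1)$, so that $\lambda+(1-\lambda)(1+1/r)=2\lambda$. The contribution is then at most

$$C\min\{q_{\omega\delta}\varepsilon_{\omega\delta},\ \varepsilon_{\omega\delta}^{1+1/r}\}\le C(q_{\omega\delta}\varepsilon_{\omega\delta})^\lambda\,\varepsilon_{\omega\delta}^{(1-\lambda)(1+1/r)}=C(q_{\omega\delta}\varepsilon_{\omega\delta}^2)^\lambda\le CZ_k^\lambda .$$

By Hölder's inequality and (8),

$$\mathcal R_K(G)\le C\ell^5+CK^{1-\lambda}\ell^{5\lambda}.$$

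Since $1-\lambda=r/(2r+1)$ and $\lambda\le2/3$, the second bound follows. ∎

### A.3 Proof of Theorem 3

**Parts (a) and (b).** In case (a), let $r=1$ and call a second response a *probe*. In case (b), let $r=2$ and call a response from worker 2 a probe. Put $\Delta=K^{-r/(2r+1)}$, so that $K\Delta^{1/r}=\Delta^{-2}$.

**Lemma 6.** *There is $b_0$ such that, for all large $K$, there are $G_\pm\in\mathcal G_{b_0}$ with the following properties.*

1. *Under $G_-$, a probe has gap at least $\kappa\Delta$ for every value of $S_1$. In case (a), buying a third response has gap at least $\kappa$.*
2. *Under $G_+$, if $|S_1|\le\kappa\Delta^{1/r}$, every action other than a probe has gap at least $\kappa\Delta$.*
3. *Let $Y$ be the likelihood ratio of $G_+$ to $G_-$ for all the responses on one object. Uniformly in the data, $|Y-1|$ is $o(K^{-1/2})$ if there is no probe, $O(\Delta)$ if there is a probe and $N=2$, and $o(\Delta^{1/2})$ if $N\ge3$.*

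Suppose that a procedure has regret at most $\varrho/\Delta$ under both priors, where $\varrho$ is a small constant. Let $U$ count the probed objects, and let $U_3$ count those with $N\ge3$. By (2) and property 1,

$$\mathbb E_-U\le C\varrho\Delta^{-2},\qquad\mathbb E_-U_3\le C\varrho\Delta^{-1}.$$

Given the past, one object contributes $\mathbb E_-(Y-1-\log Y)\le\mathbb E_-(Y-1)^2$ to the Kullback–Leibler divergence. By the chain rule and property 3,

$$\mathrm{KL}(\mathbb P_-\Vert\mathbb P_+)\le o(1)+C\Delta^2\,\mathbb E_-U+o(\Delta)\,\mathbb E_-U_3\le C\varrho+o(1).\tag{11}$$

Under $G_+$, the number of objects with $|S_1|\le\kappa\Delta^{1/r}$ is binomial. Its mean is at least $\kappa'K\Delta^{1/r}=\kappa'\Delta^{-2}$ for some $\kappa'>0$, and this tends to infinity. By (2) and property 2, the expected number of these objects that are not probed is at most $C\varrho\Delta^{-2}$. Chebyshev's and Markov's inequalities give

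$$\mathbb P_+(U\ge\kappa'\Delta^{-2}/4)\ge1-C\varrho-o(1),\qquad\mathbb P_-(U\ge\kappa'\Delta^{-2}/4)\le C\varrho .$$

For small $\varrho$, this contradicts (11) and Pinsker's inequality. Since $1/\Delta=K^{r/(2r+1)}$, parts (a) and (b) follow.

**Part (c).** Let $\delta$ be an optimal first worker for $N(0,1)$, and let $G'\in\bigcup_b\mathcal G_b$ be a prior for which it is not optimal. The values $Q_\emptyset^{\delta'}$, $\delta'\in I$, are continuous along the segment from $N(0,1)$ to $G'$. Let $G_0\ne G'$ be the last point of the segment at which $\delta$ is optimal. Then some $\delta'\ne\delta$ is also optimal at $G_0$. Moreover, $G_0$ has full support and finite variance.

Take designs $\Pi$ and $\Pi'$ that are optimal for $G_0$, start with $\delta$ and $\delta'$ respectively, and stop outside $\mathcal S$ as in Theorem 1(i). Their risks at a fixed $\theta$ are bounded and continuous in $\theta$. These risks tend to $c_\delta$ and $c_{\delta'}$ as $\theta\to\infty$. Thus $W(\theta)=R(\Pi',\theta)-R(\Pi,\theta)$ is bounded, $\int W\,dG_0=0$, and $\int W^2dG_0>0$.

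Let $dG_\pm=(1\pm\epsilon W)\,dG_0$ with $\epsilon=\kappa K^{-1/2}$. For small $\kappa$, both priors lie in a fixed $\mathcal G_{b_0}$, and $G_+^{\otimes K}$ and $G_-^{\otimes K}$ are within total variation $1/2$. By data processing, so are the two laws of the whole interaction.

Risk is linear in the prior. So, for any design, the sum of its excess risks under $G_+$ and $G_-$ is at least

$$2R^*(G_0)-R(\Pi,G_+)-R(\Pi',G_-)=\epsilon\int W^2dG_0 .$$

Integrating against the common part of the two laws gives $\mathcal R_K(G_+)+\mathcal R_K(G_-)\ge\frac12K\epsilon\int W^2dG_0$. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 4

Label the workers so that $\tau=\tau_\delta\le\tau'=\tau_{\delta'}$, and put $t=t_\omega$ and $d=c_{\delta'}-c_\delta\ne0$. Regard a response of precision $\tau'$ as one of precision $\tau$ followed by one of precision $\tau'-\tau$. The value of the second part, given that the statistic equals $y$ after the first, is

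$$u(y)=\mathbb E[m_{t+\tau'}^+\mid y]-m_{t+\tau}^+(y)\ge0 .$$

Since $h_t=\varphi_\tau*h_{t+\tau}$, (1) gives

$$F_G(s)=\int\{u(y)-d\}\,h_{t+\tau}(y)\,\varphi_\tau(y-s)\,dy.\tag{12}$$

Where $m_{t+\tau}(y)\le0$, we have $u(y)=\mathbb E[m^+_{t+\tau'}\mid y]$, which is nondecreasing in $y$. Where $m_{t+\tau}(y)\ge0$, the martingale property gives $u(y)=\mathbb E[m^-_{t+\tau'}\mid y]$, which is nonincreasing. Also $u(y)\le\min(\mathbb E_{t+\tau,y}\theta^+,\mathbb E_{t+\tau,y}\theta^-)$, which tends to $0$ as $|y|\to\infty$.

Hence $u-d$ changes sign at most twice and is nonzero for large $|y|$. So there is a nonzero polynomial $P$ of degree at most two with $(u-d)P\ge0$.

Suppose that $F_G$, $F_G'$ and $F_G''$ all vanish at $s$. Differentiating (12) shows that $(u-d)h_{t+\tau}\varphi_\tau(\cdot-s)$ is orthogonal to all polynomials of degree at most two. But its integral against $P$ is strictly positive. ∎

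### B.2 Proof of Lemma 5

Fix $\omega$ and drop it from the notation. Let $t=t_\omega\ge\tau$.

**Bias.** The function

$$e^{-y^2/\tau}h(y)=\int e^{-(y-\tau\theta/2)^2/\tau}\,e^{(\tau/4-t/2)\theta^2}\,dG(\theta)$$

has Fourier transform bounded by $Ce^{-\tau z^2/4}$ at frequency $z$. Convolution with $\sin(Bx)/(\pi x)$ removes only the frequencies $|z|>B$, and $e^{-\tau B^2/4}=K^{-4}$. So, uniformly on $\mathcal S$,

$$\int f_sh=h(s)+O(1/K),\qquad\int(\partial_sf_s)h=h'(s)+O(1/K).$$

Integration by parts then gives $\int g_sh=J(s)+O(1/K)$. The targets are uniformly Lipschitz, so rounding $s$ adds $O(1/K)$.

**Second moments.** Under $G$, the sub-density of $S_{|\omega|}$ for object $j$ is $q_jp_jh$. Hence, given the past,

$$\mathbb E\,\xi_j(f)=q_j\int fh,\qquad\mathbb E\,\xi_j(f)^2=q_j\int f^2h/p_j .$$

We claim that $\int f^2h/p_j\le C\ell^2$ for every function used. For $f_s$ and $\partial_sf_s$, this follows from (7), the bound $h(y)\le e^{y^2/(2\tau)}$, and $|f_s|+|\partial_sf_s|\le C\ell e^{-y^2/\tau}$. It remains to treat the first term of $g_s$.

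- If $|\omega|\ge2$, the integrand is at most $C(1+y^2)\exp\{-y^2/(2\tau)+y^2/(2t)+C|y|\}$. This is integrable because $t\ge\tau+\min_\delta\tau_\delta$.
- If $|\omega|=1$, then $s=0$ and $p_j=\varphi_\tau$. The integral is at most $\mathbb E_GS_1^2/\tau^2\le b+1/\tau$.

**Deviations.** For every real $x$ we have $e^{[x]}\le1+x+x^2$. Put $x_j=\xi_j(f)/(\ell\sqrt{\Lambda_j})$, and note that $q_j$ and $\Lambda_j$ are determined by the past. Given the past,

$$\mathbb E\,e^{\pm[x_j]}\le\exp\Big\{\pm\frac{q_j\int fh}{\ell\sqrt{\Lambda_j}}+C\frac{q_j}{\Lambda_j}\Big\}.$$

Also $\sum_jq_j/\Lambda_j\le\log(K+1)$. Markov's inequality for the resulting supermartingales shows that, with probability at least $1-2K^{-4}$,

$$\Big|\sum_{j<k}[x_j]-\frac{\int fh}{\ell}\sum_{j<k}\frac{q_j}{\sqrt{\Lambda_j}}\Big|\le C\ell .$$

Take a union bound over $k$, $\omega$ and the $O(K)$ functions.

If $\Lambda_{k-1}\ge2$, then $\sum_{j<k}q_j/\sqrt{\Lambda_j}\ge\sqrt{\Lambda_{k-1}}/2$. The error of (3) is therefore at most $C\ell^2/\sqrt{\Lambda_{k-1}}$, and this bound absorbs the bias. If $\Lambda_{k-1}<2$, the same bound holds because the targets are bounded. None of these constants depends on the widths used by the algorithm, so we may choose $C_0$ to exceed them. ∎

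### B.3 Proof of Lemma 6

Put

$$\psi_\alpha(\theta)=\theta\{\Phi(\sqrt\alpha\,\theta)-\tfrac12\}=\theta^2\int_0^{\sqrt\alpha}\varphi_1(x\theta)\,dx .$$

Under a symmetric prior, $m_t(s)$ has the sign of $s$. So, from the state $s=0$, one more response of precision $\alpha$ followed by the best decision earns $\mathbb E_{t,0}\psi_\alpha$ before its price.

Let $(\alpha,\beta,d)=(0,1,c_1)$ in case (a), and $(\alpha,\beta,d)=(1,\tau_2,c_2-c_1)$ in case (b). Define

$$\chi=\psi_\beta-\psi_\alpha,\qquad\Gamma(G)=\mathbb E_{1,0}\chi-d .$$

In both cases $\chi(0)=0<d<\sup\chi$ and $(1+\alpha)/(\beta-\alpha)<2r$.

**Step 1: a prior with a tie.** Fix a small $\gamma>0$, to be specified in Step 2. Let $\mathsf U_x$ be the uniform law on $\{-x,x\}$, and pick $x_2$ with $\chi(x_2)>d$. Consider

$$H=\tfrac{p_0}2\{N(0,1/(1+\gamma))+\mathsf U_{x_1}\}+(1-p_0)\{p_1\mathsf U_0+(1-p_1)\mathsf U_{x_2}\}.$$

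For small $p_0>0$, some $p_1\in(0,1)$ gives $\int\chi\,dH=d$. In case (a), take $x_1=1$. In case (b), $\chi$ is bounded, so $p_0$ can be chosen independently of $x_1$. We then take $x_1$ so large that $\int\psi_1dH>c_1$.

Let $dG_0\propto e^{\theta^2/2}dH$, so that $H$ is the posterior at $(t,s)=(1,0)$. Then $\Gamma(G_0)=0$, and $G_0$ is the sum of $p\,N(0,1/\gamma)$, for some $p>0$, and finitely many symmetric atoms.

**Step 2: the perturbation.** Let

$$G_\pm=G_0\pm\epsilon\mu,\qquad \mu(d\theta)=p\,\{e^{-\zeta^2/(2\gamma)}-\cos\zeta\theta\}\,N(0,1/\gamma)(d\theta).$$

The measure $\mu$ is symmetric, has total mass zero, and satisfies $|\mu|\le2G_0$.

Put $v_t=1/(\gamma+t)$ and $\sigma(t)=\epsilon e^{-\zeta^2v_t/2}$. The function $\sigma$ is increasing, with $\sigma(\infty)=\epsilon$. Under the normal component, the posterior mean of $\cos\zeta\theta$ is $\cos(\zeta v_ts)e^{-\zeta^2v_t/2}$. Hence

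$$\sup_s\big|h_t^{G_\pm}(s)/h_t^{G_0}(s)-1\big|\le2\sigma(t).\tag{13}$$

For a small $\eta>0$, choose $\epsilon$ and $\zeta$ so that

$$\sigma(1+\alpha)=K^{-1/2-\eta},\qquad\sigma(1+\beta)=\Delta .$$

Then $\zeta\to\infty$, and

$$\frac{\log(\sigma(t)/\Delta)}{\log K}=\Big(\frac1{4r+2}+\eta\Big)\frac{v_{1+\beta}-v_t}{v_{1+\alpha}-v_{1+\beta}}.$$

Evaluate the right side at $\gamma=\eta=0$.

- For $t=\infty$, it equals $\frac1{4r+2}\cdot\frac{1+\alpha}{\beta-\alpha}<\frac r{2r+1}$.
- In case (a), for $t=T$, it equals $\frac16(1-2/T)<\frac16$.

We can therefore fix $\gamma,\eta>0$ so small that $\epsilon\to0$ and, in case (a), $\sigma(T)=o(\Delta^{1/2})$. For large $K$, the measures $G_\pm$ are then priors in a fixed class $\mathcal G_{b_0}$.

An unprobed object has total precision at most $1+\alpha$. A probed object with $N=2$ has total precision $1+\beta$. In case (a), every object has total precision at most $T$. So (13) gives property 3.

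**Step 3: the perturbation breaks the tie.** We have

$$h_1^{G_\pm}(0)\,\Gamma(G_\pm)=\pm\epsilon\int(\chi-d)e^{-\theta^2/2}d\mu .$$

Put $A_x=\gamma+1+x^2$. Using the integral formula for $\psi$ and the identity

$$\int\theta^2e^{-A\theta^2/2}\cos\zeta\theta\,d\theta=\sqrt{2\pi}\,A^{-3/2}(1-\zeta^2/A)e^{-\zeta^2/(2A)},$$

we obtain

$$\frac1p\int(\chi-d)e^{-\theta^2/2}d\mu=\sqrt{\frac\gamma{2\pi}}\int_{\sqrt\alpha}^{\sqrt\beta}A_x^{-3/2}\Big(\frac{\zeta^2}{A_x}-1\Big)e^{-\zeta^2/(2A_x)}dx+d\sqrt{\gamma v_1}\,e^{-\zeta^2v_1/2}+O\big(e^{-\zeta^2/(2\gamma)}\big).$$

For large $\zeta$ the integrand is positive, and the range $\sqrt\beta-\zeta^{-2}\le x\le\sqrt\beta$ contributes at least $\kappa e^{-\zeta^2v_{1+\beta}/2}$. The second term is positive. The third is negligible because $1/\gamma>v_{1+\beta}$. Thus

$$\Gamma(G_+)\ge\kappa\Delta,\qquad\Gamma(G_-)\le-\kappa\Delta.\tag{14}$$

**Step 4: the gaps.** For $G=G_\pm$, let $\mathcal A(s)$ be the posterior value of a probe at $S_1=s$, minus that of the best other action. By (14), it suffices to prove the claim about third responses and

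$$\mathcal A(s)\le\Gamma(G)\ \text{ for all }s,\qquad\mathcal A(s)\ge\Gamma(G)-C|s|^r\ \text{ for }|s|\le\kappa.\tag{15}$$

*Case (a).* Write $\bar Q_n$ for the value of continuing after $n$ responses. The advantage of continuing is $\min(\bar Q_n,\bar Q_n-m_n)$. Since $m_n(0)=0$, Theorem 1(ii) shows that this is maximized at $s=0$.

The function $\psi_1$ is strictly increasing in $|\theta|$, and $|\theta|$ is not constant under $G_0$. So $\mathbb E_{n,0}\psi_1$ is strictly decreasing in $n$ under $G_0$, and it equals $c_1$ at $n=1$. Since $\epsilon\to0$, we have $\mathbb E_{n,0}\psi_1\le c_1-\kappa$ under $G_\pm$ for $2\le n<T$.

By backward induction, stopping is optimal at every $n\ge2$, and continuing there has gap at least $\kappa$. It follows that $\bar Q_1(0)=\Gamma(G)$. This gives the first inequality in (15), and the Lipschitz bounds of Section A.1 give the second.

*Case (b).* By (12),

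$$\bar Q^2(s)-\bar Q^1(s)=\mathbb E[u(S_2)\mid S_1=s]-d,$$

where $S_2$ is generated by worker 1. By symmetry and the proof of Lemma 4, $u$ is even and nonincreasing in $|y|$. Given $S_1=s$, the density of $|S_2|$ is proportional to $h_2(y)\varphi_1(y)\cosh(sy)$. So $|S_2|$ is stochastically smallest when $s=0$.

Hence $\bar Q^2-\bar Q^1$ is maximized at $0$, where it equals $\Gamma(G)$. This proves the first inequality in (15).

Step 1 gives $\bar Q^1(0)\ge\kappa$, so worker 1 beats both stopping actions on a fixed neighborhood of $0$. There $\mathcal A=\bar Q^2-\bar Q^1$, which is even and has a bounded second derivative. This proves the second inequality in (15), with $r=2$. ∎
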